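# Robust space decompositions for high-order augmented Lagrangian methods: characterization and optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which space decompositions give parameter-robust inner solvers for the augmented Lagrangian method of order $r\ne2$ with the $L^r$ multiplier norm. The kernel decomposition condition, on which existing solvers are built, is not sufficient. We prove a necessary and sufficient condition that is valid for every linear constraint. Standard $H(\operatorname{div})$ multigrid decompositions violate it, and the number of corrections needed to halve the error can grow at least like $\epsilon^{-|r-2|}$ as the penalty parameter $\epsilon$ decreases. For Darcy-type flow with a pressure boundary condition on a uniform grid of $N$ cells, we construct a robust multilevel decomposition. It is optimal among all decompositions into $O(N)$ subspaces of bounded dimension, whatever the order of the corrections. The optimal number of corrections is of order $N\log N$ in two dimensions when $r<2$, and of order $N$ otherwise. With a no-flow boundary condition, no such decomposition is robust.

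**Key words.** high-order augmented Lagrangian method, subspace correction, multilevel method, parameter robustness, complexity lower bound

**AMS subject classifications.** 90C25, 65N55, 65Y20

## 1. Introduction

This paper determines which subspace correction methods solve the subproblems of the high-order augmented Lagrangian method robustly, and how fast the best of them can be. The underlying problem is
$$
\min_{v\in V}F(v)\quad\text{subject to}\quad Bv=g,\tag{1.1}
$$
where $V$ is finite-dimensional, $F$ is convex, and $B\colon V\to\mathbb R^N$ is linear. Fix an order $r>1$, its conjugate $q=r/(r-1)$, and a penalty parameter $\epsilon>0$. If multipliers are measured in the $L^r$-norm, a step of the method [10, 13] with current multiplier $\sigma$ minimizes
$$
\Phi(v)=F(v)+(\sigma,Bv-g)+\frac{\epsilon^{1-q}}{q}\|Bv-g\|_q^q.\tag{1.2}
$$
A large $r$ and a small $\epsilon$ accelerate the outer iteration. This helps only if (1.2) can be solved at a rate independent of $\epsilon$ and $\sigma$.

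For subspace correction based on $V=\sum_{j=1}^MV_j$, the established design principle is the kernel decomposition condition
$$
\mathcal N=\sum_{j=1}^M(V_j\cap\mathcal N),\qquad\mathcal N=\ker B.\tag{1.3}
$$
It gives robust convergence for linear problems [11, 17], and Lee and Park [9] extended the theory of parallel methods to nearly semicoercive convex problems. For Darcy–Forchheimer flow with $r=2$, Park and Hassanizadeh [14] obtained estimates independent of $\epsilon$ and left mesh independence open. Lee and Park [10] then used (1.3) to design multilevel solvers for general $r$, and observed mesh and parameter robustness numerically.

We first show that (1.3) does not guarantee a uniform linear rate when $r\ne2$, and we identify the condition that does (Theorem 3.3). It involves the supports of the vectors in the range of $B$ when $r>2$, and their zero sets when $r<2$. The Edge + Curl decomposition of [10] violates it. On a fixed mesh and with fixed data, this decomposition can need at least $c\epsilon^{-|r-2|}$ exact local corrections to halve the error.

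We then determine the optimal mesh dependence for the divergence constraint (Theorem 4.5). The upper bound is attained by replacing the edge functions with multilevel flows from a single cell to the boundary. The lower bound holds for all decompositions into $O(N)$ subspaces of bounded dimension, local or not, and for all orderings, including adaptive ones. In three dimensions, the resulting solver has an expected contraction factor independent of the mesh, $\epsilon$, $r$, $\sigma$, and the initial guess, and one sweep costs $O(N\log N)$ operations.

The closest earlier work is that of Bhattacharjee [3], who studies linear systems with several independently weighted penalties on a fixed space. There, an additive preconditioner is shown to be robust in all weights if and only if every joint kernel is decomposed. For $r>2$ our condition is equivalent to that one, and for $r<2$ it can be strictly weaker. In (1.2), however, there is only one penalty parameter, the effective weights vary with the iterate, and the contraction must hold globally. Mesh dependence is not analyzed in [3]. Nearly linear algorithms for related flow problems, based on graph sparsification, appear in [4].

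The remaining sections are arranged as follows. Section 2 fixes the notation. Section 3 characterizes robust decompositions. Section 4 proves the matching bounds for divergence constraints. Section 5 treats the implementation and the Darcy–Forchheimer model, and Section 6 contains concluding remarks.

## 2. Preliminaries

Let $V$ be a Euclidean space with norm $\|\cdot\|$. On $\mathbb R^N$ we use $(\sigma,z)=N^{-1}\sum_i\sigma_iz_i$ and $\|z\|_p^p=N^{-1}\sum_i|z_i|^p$. Powers of vectors are taken componentwise. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ for $a\lesssim b\lesssim a$.

The Bregman distance of $F$ is $D_F(v,w)=F(v)-F(w)-(F'(w),v-w)$. We assume throughout that $g\in\operatorname{ran}B$ and that, for some $0<\mu\le L$,
$$
\frac\mu2\|v-w\|^2\le D_F(v,w)\le\frac L2\|v-w\|^2,\qquad v,w\in V.\tag{2.1}
$$
In particular, $F'$ is $L$-Lipschitz. Let $u$ solve (1.1), and fix $\lambda$ with $F'(u)+B^t\lambda=0$. We denote the minimizer of $\Phi$ by $\bar u$ and the energy error by $\mathcal E(v)=\Phi(v)-\Phi(\bar u)=D_\Phi(v,\bar u)$.

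A *correction* replaces $v$ by the minimizer $v'$ of $\Phi$ on $v+V_j$, for some $j$. Since $\Phi'(v')$ vanishes on $V_j$,
$$
\mathcal E(v)-\mathcal E(v')=D_\Phi(v,v')\ge\frac\mu2\|v-v'\|^2.\tag{2.2}
$$

**Definition 2.1.** The *halving number* $\mathcal H(\Phi)$ is the least $m$ such that, from every $v$ with $\mathcal E(v)\le1$, some sequence of $m$ corrections reduces $\mathcal E$ to at most $\mathcal E(v)/2$. It is infinite if there is no such $m$. We set
$$
\mathcal H_r=\sup\{\mathcal H(\Phi):0<\epsilon\le1,\ \|\sigma-\lambda\|_r\le1\},
$$
and call the decomposition *robust* if $\mathcal H_r<\infty$.

The sequence may depend on $\Phi$ and $v$. Lower bounds for these numbers therefore apply to cyclic, random, and greedy orderings alike.

Let $\psi(t)=|t|^q/q$ and $\vartheta(t)=|t|^{q/2}\operatorname{sign}t$. We use the standard quasi-norm estimates [2, 5]
$$
D_\psi(a+t,a)\simeq(|a|+|t|)^{q-2}t^2\simeq|\vartheta(a+t)-\vartheta(a)|^2\simeq|\psi'(a+t)-\psi'(a)|\,|t|,\tag{2.3}
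$$
whose constants depend only on $q$. The second expression is zero at $t=0$ and increases with $|t|$. With $z=Bv-g$, it follows that
$$
D_\Phi(v+w,v)-D_F(v+w,v)\simeq\epsilon^{1-q}\varrho_z(Bw),\qquad
\varrho_z(y):=\frac1N\sum_i(|z_i|+|y_i|)^{q-2}y_i^2.\tag{2.4}
$$

**Lemma 2.2.** *The function $D_\Phi^{1/2}$ is equivalent to a metric on $V$. For every $\eta>0$,*
$$
|(\Phi'(v')-\Phi'(v),w)|\le C_\eta D_\Phi(v',v)+\eta D_\Phi(v+w,v).\tag{2.5}
$$
*The constants do not depend on $\epsilon$ or $\sigma$.*

*Proof.* By (2.1) and (2.3),
$$
D_\Phi(v',v)\simeq\|v'-v\|^2+\epsilon^{1-q}\|\vartheta(Bv'-g)-\vartheta(Bv-g)\|_2^2,
$$
which proves the first claim. The function $\omega(s)=(|a|+s)^{q-2}s$ increases on $s\ge0$. For $0<\theta\le1$, distinguishing $s\ge\theta t$ from $s<\theta t$ gives
$$
\omega(s)t\le\theta^{-1}\omega(s)s+\omega(\theta t)t\le\theta^{-1}\omega(s)s+\theta^{\min\{1,q-1\}}\omega(t)t.
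$$
Applying this to each penalty term, and Young's inequality to the term involving $F'$, yields (2.5). ∎

A nonzero vector of a subspace $U\subset\mathbb R^N$ is *elementary* if its support is minimal among the nonzero vectors of $U$. It is determined by its support up to a scalar factor. We need the following result of Rockafellar [16].

**Lemma 2.3.** *Every $y\in U$ is a sum of at most $N$ elementary vectors $c$ of $U$, each satisfying $c_iy_i>0$ whenever $c_i\ne0$.*

## 3. Robust space decompositions

In this section $r\ne2$, and constants may depend on $r$, $\mu$, $L$, $B$, and the decomposition. For $T\subset\{1,\dots,N\}$, let
$$
\mathcal N_T=\{w\in V:\operatorname{supp}Bw\subset T\}.
$$
Define
$$
\mathcal T_r=
\begin{cases}
\{\operatorname{supp}a:a\in\operatorname{ran}B\},&r>2,\\
\{(\operatorname{supp}a)^c:a\in\operatorname{ran}B\},&r<2.
\end{cases}
$$
The condition that replaces (1.3) is
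$$
\mathcal N_T=\sum_{j=1}^M(V_j\cap\mathcal N_T)\quad\text{for every }T\in\mathcal T_r.\tag{3.1}
$$
It includes (1.3): take $a=0$ if $r>2$, and take $a$ of maximal support if $r<2$.

### 3.1. A necessary and sufficient condition

We first show that the penalty can confine all corrections to any one of these spaces $\mathcal N_T$.

**Lemma 3.1.** *Suppose that $\mathcal H_r<\infty$, $T\in\mathcal T_r$, and $e\in\mathcal N_T$. There is $A<\infty$ such that, for every $n\ge1$, one can find $m=n\mathcal H_r$ vectors $w_k\in V_{j_k}\cap\mathcal N_T$ with*
$$
\sum_{k=1}^m\|w_k\|^2\le A,\qquad\Big\|e+\sum_{k=1}^mw_k\Big\|^2\le2^{-n}A.\tag{3.2}
$$
*If $r<2$, one may take $A=(L/\mu)\|e\|^2$.*

*Proof.* Let $a\in\operatorname{ran}B$ define $T$, scaled so that $\|a\|_q^{q-1}\le1/2$. Let $\bar u$ minimize $F$ subject to $Bv=g+\epsilon a$. As $\epsilon\to0$ we have $\bar u\to u$, so there are multipliers $\bar\lambda\to\lambda$ with $F'(\bar u)+B^t\bar\lambda=0$. Set $\sigma=\bar\lambda-|a|^{q-2}a$. Then $\bar u$ minimizes $\Phi$, and $\|\sigma-\lambda\|_r\le1$ for small $\epsilon$.

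Let $t=\epsilon\tau$ with $\tau>0$. By (2.4), the penalty part of $t^{-2}\mathcal E(\bar u+tx)$ is equivalent to
$$
\frac1{\epsilon N}\sum_i(|a_i|+\tau|y_i|)^{q-2}y_i^2,\qquad y=Bx.\tag{3.3}
$$
We pass to a limit that depends on $r$.

- If $r>2$, fix a small $\epsilon$ and let $\tau\to0$. For fixed $y$, the terms with $i\in T$ remain bounded. The others are $|y_i|^q$ times a factor tending to infinity.
- If $r<2$, let $\epsilon\to0$ with $\tau^{q-2}=\epsilon^2$. For fixed $y$, the terms with $i\in T$ tend to zero. The others are at least $y_i^2$ times a factor tending to infinity.

In both cases $A=(2/\mu)\limsup t^{-2}\mathcal E(\bar u+te)$ is finite. If $r<2$, it is at most $(L/\mu)\|e\|^2$.

Eventually $\mathcal E(\bar u+te)\le1$, so $m$ corrections reduce this error by the factor $2^{-n}$. Write their iterates as $\bar u+tx_k$, with $x_0=e$. The quantities $t^{-2}\mathcal E(\bar u+tx_k)$ are bounded, and hence so are the $x_k$. Along a subsequence, the indices $j_1,\dots,j_m$ are fixed and every $x_k$ converges. By (3.3), the limits lie in $\mathcal N_T$.

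Let $w_k$ be the limit of $x_k-x_{k-1}$. Summing (2.2) gives the first inequality in (3.2), and $\mathcal E(v)\ge\frac\mu2\|v-\bar u\|^2$ gives the second. ∎

Conversely, (3.1) provides decompositions that are stable at every constraint residual.

**Lemma 3.2.** *Suppose that (3.1) holds. For all $z\in\operatorname{ran}B$ and $e\in V$, there are $e_j\in V_j$ with $e=\sum_je_j$ and*
$$
\|e_j\|\le C\|e\|,\qquad\varrho_z(Be_j)\le C\varrho_z(Be),
$$
*where $C$ is independent of $z$ and $e$.*

*Proof.* Suppose first that $r>2$. Applying (3.1) to the support of an elementary vector of $\operatorname{ran}B$ shows that this vector has a preimage in some $V_j$. Fix such a preimage for each of the finitely many elementary directions.

Split $Be$ by Lemma 2.3 and lift each summand. The lifts have norm $O(\|e\|)$. Their sum differs from $e$ by an element of $\mathcal N$, which we split by (1.3). After collecting terms, we have $\|e_j\|\lesssim\|e\|$ and $|(Be_j)_i|\le|(Be)_i|$ for every $i$. This proves the claim for $r>2$.

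Now let $r<2$. Choose $\gamma\in(0,1)$ such that $|c_i|\ge N\gamma|c_k|$ for any two nonzero entries of any elementary vector $c$. Call a nonzero value $t$ among $|z_1|,\dots,|z_N|$ a *break* if none of these values lies in $[\gamma t,t)$. The smallest nonzero value is a break. Descending through consecutive values, we find for each $z_i\ne0$ a break $t$ with
$$
t\le|z_i|\le\gamma^{-N}t.\tag{3.4}
$$

For a break $t$, let $S_t=\{i:|z_i|\ge t\}$. If $i\in S_t$, some elementary summand $c$ of $z$ in Lemma 2.3 has $|c_i|\ge t/N$. On its support, $|z_k|\ge|c_k|\ge\gamma t$, so $\operatorname{supp}c\subset S_t$. Thus $S_t$ is a union of supports of vectors in $\operatorname{ran}B$. A generic combination of these vectors has support $S_t$, whence $S_t^c\in\mathcal T_r$.

The spaces $\mathcal N_{S_t^c}$, together with $\mathcal N$ and $V$, form a chain. Following [3, Lemma 6], choose a basis adapted to this chain, and split each basis vector by (3.1) within the smallest member containing it. This defines linear maps $e\mapsto e_j$ that preserve every member. Therefore
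$$
\|e_j\|\lesssim\|e\|,\qquad\|Be_j\|_q\lesssim\|Be\|_q,\qquad\sum_{k\in S_t}(Be_j)_k^2\lesssim\sum_{k\in S_t}(Be)_k^2.
$$
Only finitely many chains occur, so the constants are independent of $z$. By (3.4),
$$
|z_i|^{q-2}(Be_j)_i^2\lesssim t^{q-2}\sum_{k\in S_t}(Be)_k^2\le\sum_k|z_k|^{q-2}(Be)_k^2.
$$
Since $q>2$, we have $\varrho_z(y)\simeq N^{-1}\sum_i|z_i|^{q-2}y_i^2+\|y\|_q^q$, and the claim follows. ∎

We can now state the first main result.

**Theorem 3.3.** *For $r\ne2$, the following are equivalent.*

(a) *The decomposition is robust.*

(b) *Condition (3.1) holds.*

(c) *There is $\rho<1$ such that one successive sweep over $V_1,\dots,V_M$ reduces $\mathcal E$ at least by the factor $\rho$, for every $\epsilon>0$, every $\sigma$, and every starting point.*

*Proof.* Clearly (c) implies (a). If (a) holds, letting $n\to\infty$ in Lemma 3.1 shows that each $e\in\mathcal N_T$ lies in the closed subspace $\sum_j(V_j\cap\mathcal N_T)$. This proves (b).

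Assume (b). Let $v=v^0,v^1,\dots,v^M$ be the iterates of a sweep, and set $\Delta=\mathcal E(v)-\mathcal E(v^M)$. By (2.2) and Lemma 2.2, $D_\Phi(v^j,v)\lesssim\Delta$ for every $j$.

Split $e=\bar u-v$ by Lemma 3.2 with $z=Bv-g$. Then (2.4) and Lemma 2.2 give
$$
D_\Phi(v+e_j,v)\lesssim D_\Phi(\bar u,v)\simeq\mathcal E(v).
$$
Since $(\Phi'(v^j),e_j)=0$, convexity and (2.5) yield
$$
\mathcal E(v)\le-(\Phi'(v),e)=\sum_j(\Phi'(v^j)-\Phi'(v),e_j)\le C_\eta'\Delta+C\eta\,\mathcal E(v).
$$
Taking $\eta$ small gives $\mathcal E(v)\lesssim\Delta$, which is (c). ∎

We say that $V_j$ *links* a two-element set if that set is the support of a vector in $BV_j$. Suppose that $\dim V_j\le\kappa$. The vectors of $BV_j$ with two-element support are then spanned by at most $\kappa$ of them, so they involve at most $2\kappa$ indices. Hence $V_j$ links at most $2\kappa^2$ pairs.

**Corollary 3.4.** *Let $r\ne2$.*

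(a) *If $B$ is surjective, the decomposition is robust if and only if (1.3) holds and every coordinate vector of $\mathbb R^N$ belongs to some $BV_j$.*

(b) *If $\operatorname{ran}B=\{z:\sum_iz_i=0\}$ and $N\ge4$, every robust decomposition into subspaces of dimension at most $\kappa$ has $M\ge N(N-1)/(4\kappa^2)$.*

*Proof.* In (a), every set belongs to $\mathcal T_r$, and the stated conditions are (3.1) for $|T|\le1$. They imply the other cases, since subtracting lifts of coordinate vectors from $w\in\mathcal N_T$ leaves an element of $\mathcal N$. In (b), every pair belongs to $\mathcal T_r$, so (3.1) forces every pair to be linked. ∎

For a scalar constraint, (a) shows that (1.3) suffices. Case (b) includes the divergence constraint with no-flow boundary conditions and piecewise constant pressures on a uniform grid.

### 3.2. Dependence on the penalty parameter

The loss of robustness also occurs when only $\epsilon$ varies.

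**Theorem 3.5.** *Let $B$ be surjective, fix $\sigma$, and set $\delta=\lambda-\sigma$. Let $T$ be the support of $\delta$ if $r>2$, and its zero set if $r<2$. If $\sum_jB(V_j\cap\mathcal N_T)\ne B\mathcal N_T$, then there is $c>0$ such that*
$$
\mathcal H(\Phi)\ge c\,\epsilon^{-|r-2|}\quad\text{for all sufficiently small }\epsilon.
$$

*Proof.* Constants in this proof may depend on $\delta$. Let $\bar z=B\bar u-g$ and $\xi=\epsilon^{1-q}|\bar z|^{q-2}\bar z$, so that $|\bar z_i|=\epsilon|\xi_i|^{r-1}$. Optimality gives
$$
F'(\bar u)-F'(u)=B^t(\delta-\xi),\qquad\mu\|\bar u-u\|^2\le(\delta-\xi,\bar z).
$$
Since $(\xi,\bar z)=\|\xi\|_r\|\bar z\|_q$, we obtain $\|\xi\|_r\le\|\delta\|_r$, and hence $\bar z=O(\epsilon)$. Injectivity of $B^t$ gives $\|\delta-\xi\|_r\lesssim\|\bar u-u\|$. It follows that $\bar u-u=O(\epsilon)$ and $\xi=\delta+O(\epsilon)$. Thus $|\bar z_i|\simeq\epsilon$ if $\delta_i\ne0$, and $|\bar z_i|\lesssim\epsilon^r$ otherwise.

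Set $t=\epsilon^r$. Let $\omega_-\le\omega_+$ be the two numbers $\epsilon^{-1}$ and $\epsilon^{1-q}t^{q-2}=\epsilon^{1-r}$, so that $\omega_-\ge1$ and $\omega_-/\omega_+=\epsilon^{|r-2|}$. For either sign of $q-2$ and small $\epsilon$,
$$
\begin{aligned}
\epsilon^{1-q}(|\bar z_i|+t)^{q-2}&\simeq\omega_-,&&i\in T,\\
\epsilon^{1-q}(|\bar z_i+x|+|x'|)^{q-2}&\gtrsim\omega_+,&&i\notin T,\quad|x|,|x'|\le2t.
\end{aligned}\tag{3.5}
$$

By hypothesis, there are $s\in\mathcal N_T$ and a linear functional $\Lambda$ of the coordinates in $T$ such that $\Lambda(Bs)=1$ and $\Lambda$ vanishes on every $B(V_j\cap\mathcal N_T)$. Consequently,
$$
\Lambda(Bw)^2\lesssim\sum_{i\notin T}(Bw)_i^2,\qquad w\in V_j.\tag{3.6}
$$
Start at $v^0=\bar u+ts$. By (2.4) and (3.5), $\mathcal E(v^0)\lesssim\omega_-t^2$, which tends to zero.

Let $v^k$ be any sequence of corrected iterates and put $y^k=B(v^k-\bar u)$. For $i\notin T$ we have $|y_i^k|\le t$, since otherwise $\mathcal E(v^k)\gtrsim\omega_+t^2$. Hence (2.2), (2.4), (3.5), and (3.6) give
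$$
\mathcal E(v^{k-1})-\mathcal E(v^k)\gtrsim\omega_+\Lambda(y^k-y^{k-1})^2.
$$
Summation and the Cauchy–Schwarz inequality yield $|\Lambda(y^m)-t|^2\lesssim m\epsilon^{|r-2|}t^2$.

For $m\le c'\epsilon^{-|r-2|}$ with $c'$ small, some $i\in T$ therefore has $|y_i^m|\gtrsim t$. Then $\mathcal E(v^m)\gtrsim\omega_-t^2\gtrsim\mathcal E(v^0)$. On the other hand, $n\mathcal H(\Phi)$ corrections can reduce the error by the factor $2^{-n}$. Taking $n$ large and independent of $\epsilon$ completes the proof. ∎

*Remark 3.6.* The necessity of (3.1) uses only that the iterates stay in the initial sublevel set. Damped or inexact corrections that decrease $\Phi$ therefore cannot restore robustness. Changing the norm can. If $\|Bv-g\|_q^q$ is replaced by $\|Bv-g\|_2^q$, then (2.3) holds in its vector form, Lemma 3.2 follows from the chain $\mathcal N\subset V$, and (1.3) implies Theorem 3.3(c).

## 4. Divergence constraints

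Let $\Omega=(0,1)^d$ with $d\ge2$. We use uniform grids of widths $h_\ell=2^{-\ell}$ for $0\le\ell\le J$, and write $h=h_J$ and $N=h^{-d}$. Let $S_\ell^0$ and $S_\ell^1$ be the spaces of piecewise constant and continuous piecewise linear functions on $(0,1)$ at level $\ell$.

The lowest-order Raviart–Thomas space $X_\ell$ consists of the fields whose $k$th component lies in $S_\ell^1$ in the variable $x_k$ and in $S_\ell^0$ in the other variables. We take $V=X_J$ with the $L^2$-norm and $B=\operatorname{div}$, which corresponds to a pressure boundary condition. Identifying piecewise constants with $\mathbb R^N$, we see that $B$ is surjective and that $\|\cdot\|_p$ is the $L^p(\Omega)$-norm. The functional $F$ is arbitrary subject to (2.1).

### 4.1. Standard multilevel decompositions

For $d=2$, the Edge + Curl decomposition [10] consists of the spans of the Raviart–Thomas basis functions and of the curls of the bilinear nodal functions, on all levels.

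**Corollary 4.1.** *Let $r\ne2$ and $h\le1/4$.*

(a) *Suppose that each $V_j$ either lies in $X_{J-1}+\mathcal N$ or consists of fields supported in a set of diameter less than $1/4$. Then $\mathcal H_r=\infty$.*

(b) *For Edge + Curl, the bound of Theorem 3.5 holds whenever $T$ is nonempty and contains no cell touching $\partial\Omega$.*

*Proof.* Take a cell $K\subset[1/4,3/4]^d$. A field with divergence $1_K$ does not lie in $X_{J-1}+\mathcal N$, and its support meets both $K$ and $\partial\Omega$. Thus (a) follows from Corollary 3.4. In (b), every generating field whose divergence is supported in $T$ has divergence of mean zero, so Theorem 3.5 applies. ∎

On fine meshes, part (a) covers the decompositions of Hiptmair [6] and of Arnold, Falk, and Winther [1]. Part (b) applies already to the first subproblem, with $\sigma=0$, if $r>2$ and the discrete pressure is nonzero and supported away from the boundary.

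### 4.2. A robust multilevel decomposition

From now on, all constants are independent of $h$. Corollary 3.4(a) calls for fields whose divergence is supported in one cell. We construct them from one-dimensional operators.

For each node of level $\ell$, choose an adjacent interval. Define the nodal value of $P_\ell f\in S_\ell^1$ as that of the best linear $L^2$ approximation of $f$ on this interval. This projection of Scott–Zhang type [18] is local, and it is uniformly bounded in $L^2$, in $L^\infty$, and in the $H^1$-seminorm.

Set $P_{-1}f=\int_0^1f$ and $\mathcal If(x)=\int_0^xf$. On $S_J^0$, define
$$
Q_\ell=\partial P_\ell\mathcal I,\qquad R_\ell=(P_\ell-P_{\ell-1})\mathcal I.
$$
The $Q_\ell$ are uniformly bounded in $L^2$, with $Q_{-1}=0$ and $Q_J=I$. Since every $P_\ell$ preserves constants,
$$
Q_\ell\partial=\partial P_\ell,\qquad R_\ell\partial=P_\ell-P_{\ell-1},\qquad\partial R_\ell=Q_\ell-Q_{\ell-1}.\tag{4.1}
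$$

For a piecewise constant function $z$ on $\Omega$, let $Z_\ell z\in X_\ell$ have the components $Z_{\ell,i}z$, where
$$
Z_{\ell,i}=Q_\ell^{\otimes(i-1)}\otimes R_\ell\otimes Q_{\ell-1}^{\otimes(d-i)}.
$$
Telescoping gives $\operatorname{div}Z_\ell=Q_\ell^{\otimes d}-Q_{\ell-1}^{\otimes d}$. For each fine cell $K$, the *source field*
$$
s_K=\sum_{\ell=0}^JZ_\ell1_K
$$
therefore satisfies $\operatorname{div}s_K=1_K$.

For $i\ne k$, let $Y_{\ell,ik}$ be the tensor product space with factors $S_\ell^1$ in positions $i,k$ and $S_\ell^0$ elsewhere. For $a\in Y_{\ell,ik}$, let $\operatorname{curl}_{ik}a$ have $k$th component $\partial_ia$, $i$th component $-\partial_ka$, and all other components zero. This field belongs to $X_\ell\cap\mathcal N$.

The *Source + Curl* decomposition consists of the one-dimensional spaces spanned by the $s_K$ and by the fields $\operatorname{curl}_{ik}\varphi$, where $\varphi$ runs over the tensor product nodal bases of the $Y_{\ell,ik}$ with $i<k$. It has $M\le\nu_dN$ subspaces, where $\nu_d$ depends only on $d$. Put
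$$
G_h=J+1\quad\text{if }d=2,\qquad G_h=1\quad\text{if }d\ge3.
$$

**Lemma 4.2.** *Every $e\in V$ has a Source + Curl splitting $e=\sum_je_j$ with*
$$
\sum_j\|e_j\|^2\le C_0\big(\|e\|^2+h^2G_h\|\operatorname{div}e\|^2\big),\tag{4.2}
$$
*where $C_0$ depends only on $d$.*

*Proof.* Write $e^k$ for the $k$th component of $e$. For $i\ne k$, replace the $k$th factor of $Z_{\ell,i}$, which is $Q_\ell$ or $Q_{\ell-1}$, by $P_\ell$ or $P_{\ell-1}$, respectively. Applying the resulting operator to $e^k$ defines $a_{\ell,ik}\in Y_{\ell,ik}$. We claim that
$$
e=\sum_{\ell=0}^J\Big(Z_\ell\operatorname{div}e+\sum_{i\ne k}\operatorname{curl}_{ik}a_{\ell,ik}\Big).\tag{4.3}
$$
By (4.1), $Z_{\ell,i}\partial_ke^k=\partial_ka_{\ell,ik}$ for $i\ne k$. These terms cancel the negative components of the curls. The $k$th component of the $\ell$th summand is thus
$$
Z_{\ell,k}\partial_ke^k+\sum_{i\ne k}\partial_ia_{\ell,ik}=(\Pi_\ell^k-\Pi_{\ell-1}^k)e^k,\qquad
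\Pi_\ell^k:=Q_\ell^{\otimes(k-1)}\otimes P_\ell\otimes Q_\ell^{\otimes(d-k)},
$$
where we used (4.1) and telescoped over the $d$ factors. Since $\Pi_J^ke^k=e^k$ and $\Pi_{-1}^k=0$, this proves (4.3).

To bound the curl terms, write $f\in S_J^0$ as an orthogonal Haar sum $\sum_{n=0}^Jf_n$, with $f_0$ constant and $f_n\in S_n^0\ominus S_{n-1}^0$. Then $\mathcal If_n\in S_n^1$ and $\|\mathcal If_n\|\lesssim h_n\|f_n\|$. Moreover, $R_\ell f_n=0$ for $n<\ell$. Therefore
$$
\sum_\ell h_\ell^{-2}\|R_\ell f\|^2\lesssim\sum_\ell\Big(\sum_{n\ge\ell}2^{\ell-n}\|f_n\|\Big)^2\lesssim\|f\|^2.
$$
Apply this in the variable $x_i$. The other tensor factors are uniformly bounded, so $\sum_\ell h_\ell^{-2}\|a_{\ell,ik}\|^2\lesssim\|e^k\|^2$. If $a_{\ell,ik}=\sum_\varphi c_\varphi\varphi$ is the nodal expansion, scaling gives
$$
\sum_\varphi\|c_\varphi\operatorname{curl}_{ik}\varphi\|^2\lesssim h_\ell^{-2}\|a_{\ell,ik}\|^2.
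$$
The curl terms thus contribute $O(\|e\|^2)$ to (4.2).

The remaining part of (4.3) is $\sum_K(\operatorname{div}e)_Ks_K$. For a fine interval $I$, the function $\mathcal I1_I$ is bounded by $h$ and is constant on each side of $I$. Hence $|R_\ell1_I|\lesssim h$ and $|Q_\ell1_I|\lesssim h/h_\ell$, and both functions vanish at distance greater than $Ch_\ell$ from $I$. It follows that
$$
|Z_\ell1_K|\lesssim h^dh_\ell^{1-d},\qquad Z_\ell1_K=0\ \text{ at distance greater than }Ch_\ell\text{ from }K.\tag{4.4}
$$
Consequently,
$$
\|s_K\|^2\lesssim h^{2d}\sum_{\ell\le n}h_\ell^{1-d}h_n\lesssim h^{2d}\sum_\ell h_\ell^{2-d}\lesssim h^{d+2}G_h.
$$
Multiplying by $(\operatorname{div}e)_K^2$ and summing over $K$ gives the last term of (4.2). ∎

We combine this splitting with the standard analysis of randomized corrections [7, 15].

**Theorem 4.3.** *Apply Source + Curl corrections with indices drawn independently and uniformly. For all $r>1$, $\epsilon>0$, $\sigma$, and $v^0$,*
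$$
\mathbb E\,\mathcal E(v^m)\le\Big(1-\frac{c}{MG_h}\Big)^m\mathcal E(v^0),\tag{4.5}
$$
*where $c>0$ depends only on $d$, $\mu$, and $L$.*

*If $d=2$, $r\ge2$, $\epsilon\le1$, $\|\sigma-\lambda\|_r\le1$, and $\mathcal E(v^0)\le1$, then $G_h$ can be replaced by $1$, with $c$ depending also on $r$.*

*Proof.* Let $v$ be the current iterate, and split $e=\bar u-v$ by Lemma 4.2. The functional $\Psi=\Phi-F$ is a sum of convex functions of the cell values of the divergence. Each cell value is changed by at most one $e_j$. Thus, for $0\le t\le1/2$,
$$
\sum_j\big[\Psi(v+te_j)-\Psi(v)\big]=\Psi(v+te)-\Psi(v)\le t\big[\Psi(\bar u)-\Psi(v)\big]-\frac{\alpha t}4\|\operatorname{div}e\|^2.
$$
Here $\alpha\ge0$ is any strong convexity constant of $\epsilon^{1-q}\psi$ on an interval containing all entries of $Bv-g$ and $B\bar u-g$. With (2.1) and (4.2), we obtain
$$
\begin{aligned}
\sum_j\big[\Phi(v+te_j)-\Phi(v)\big]\le{}&-t\mathcal E(v)-\frac{\mu t}2\|e\|^2-\frac{\alpha t}4\|\operatorname{div}e\|^2\\
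&+\frac{LC_0t^2}2\big(\|e\|^2+h^2G_h\|\operatorname{div}e\|^2\big).
\end{aligned}\tag{4.6}
$$
Take $\alpha=0$ and $t=c/G_h$ with $c$ small. By the inverse inequality $h\|\operatorname{div}e\|\lesssim\|e\|$, the right-hand side is at most $-t\mathcal E(v)$. The correction in $V_j$ is at least as good as $te_j$, so averaging over $j$ proves (4.5).

Under the additional hypotheses, every $v$ with $\mathcal E(v)\le1$ satisfies, with $z=Bv-g$,
$$
1\ge\Phi(v)-\Phi(u)=D_F(v,u)+(\sigma-\lambda,z)+\frac{\epsilon^{1-q}}q\|z\|_q^q\ge\frac1q\|z\|_q^q-\|z\|_q.
$$
Hence $\|z\|_q\lesssim1$ and $\|z\|_\infty\lesssim h^{-2/q}$. Since $q\le2$, we may take
$$
\alpha\gtrsim h^{2(2-q)/q}=h^{2-4/r}\gtrsim h^2G_h.
$$
A small $t$ independent of $h$ then suffices in (4.6). ∎

### 4.3. Optimality

In the plane, a unit flow from a central cell to the boundary has energy at least of order $\log(1/h)$, which reflects the recurrence of planar random walk [12]. A unit flow between nearby cells needs only bounded energy. We show that every decomposition of linear size can be forced to use long flows for many nearby pairs at once.

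**Lemma 4.4.** *Let $d=2$, $M\le\nu N$, and $\dim V_j\le\kappa$, where $\nu,\kappa\ge1$. There are $b,c>0$, depending only on $\nu$ and $\kappa$, with the following property. For small $h$, there are $p\ge cN$ pairs of cells, lying in disjoint $b\times b$ blocks of cells in $[1/4,3/4]^2$, whose union $T$ satisfies*
$$
|\operatorname{supp}Bw|\le1\quad\text{for all }j\text{ and all }w\in V_j\cap\mathcal N_T.\tag{4.7}
$$

*Proof.* Let $b$ be a power of two with $b^2\ge64\kappa^2\nu$, and divide the central square into $N/(4b^2)$ blocks. At most $2\kappa^2\nu N$ pairs are linked, and each block contains at least $b^4/4$ pairs. Hence at least half of the blocks contain an unlinked pair. Choose one in each such block, obtaining $p_0\ge N/(8b^2)$ candidate pairs.

Select each candidate independently with probability $\theta$. Call $j$ *bad* if (4.7) fails for $V_j$ and the union of the selected pairs.

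Fix $j$. Let $I$ be the set of cells $K$ with $1_K\in BV_j$, and let $U$ consist of the vectors in $BV_j$ that vanish on $I$. Then $BV_j=\mathbb R^I\oplus U$ and $|I|+\dim U\le\kappa$. Any two cells of $I$ are linked, so they do not form a candidate pair. Moreover, no nonzero vector of $U$ is supported in a single candidate pair.

Call a set of $\dim U$ cells *determining* if restriction to it is injective on $U$. Choose a determining set $I_0$. By the last observation, for each candidate pair $P$ we can also choose a determining set $I_P$ disjoint from $P$. If $j$ is bad, one of the following occurs.

- Two cells of $I$ lie in distinct selected pairs.
- A nonzero vector of $U$ is supported in the selected pairs. Then $I_0$ meets a selected pair $P$, and $I_P$ meets another selected pair.

Thus $j$ is bad with probability at most $(|I|^2+(\dim U)^2)\theta^2\le\kappa^2\theta^2$.

For each bad $j$, delete the at most $\kappa$ selected pairs that meet $I\cup I_0$. No nonzero vector of $BV_j$ is supported in the remaining pairs, so (4.7) now holds for every $j$. The expected number of remaining pairs is at least $\theta p_0-\nu N\kappa^3\theta^2$. With $\theta=p_0/(2\nu\kappa^3N)$, this equals $\theta p_0/2\ge cN$. ∎

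This leads to the second main result.

**Theorem 4.5.** *Fix $r>1$, $\kappa\ge1$, and $\nu\ge\nu_d$. For small $h$, the minimum over all decompositions into at most $\nu N$ subspaces of dimension at most $\kappa$ satisfies*
$$
\min\mathcal H_r\simeq
\begin{cases}
N\log N,&d=2\text{ and }r<2,\\
N,&\text{otherwise}.
\end{cases}
$$
*The constants depend only on $d,r,\mu,L,\kappa,\nu$. The Source + Curl decomposition attains these orders.*

*Proof.* The upper bounds follow from Theorem 4.3, since some sequence of corrections is at least as good as the average. For the lower bounds, consider any admissible decomposition with $\mathcal H_r<\infty$.

We first show that $\mathcal H_r\gtrsim N$. Choose $n$ with $2^{-n}L/\mu\le1/4$ and set $m=n\mathcal H_r$. We may assume that $m\le N$. For $e\in\mathcal N$ we have $\mathcal E(\bar u+te)\le\frac L2t^2\|e\|^2$. Taking $t$ small shows that $e$ lies within $\|e\|/2$ of a sum of at most $m$ of the subspaces.

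There are at most $(3\nu N/m)^m$ such sums. Project each orthogonally onto $\mathcal N$, and cover the unit ball of the image by $9^{\kappa m}$ balls of radius $1/4$. The concentric balls of radius $3/4$ cover the unit ball of $\mathcal N$. Since $\dim\mathcal N\ge N$, comparing volumes gives
$$
(4/3)^N\le(3\nu\,9^\kappa N/m)^m.
$$
This forces $m\gtrsim N$.

Now let $d=2$ and $r<2$. Take $T$ and $p$ from Lemma 4.4. Since $B$ is surjective, $T\in\mathcal T_r$. Join the two cells of each pair by a unit flow along a path of cells within their block. The sum $e\in\mathcal N_T$ of these flows satisfies
$$
\|e\|^2\lesssim p,\qquad\|\operatorname{div}e\|_1=2p.
$$

Apply Lemma 3.1 and write $e'=e+\sum_kw_k$. Since $\operatorname{div}e'$ is supported in $2p$ cells, the inverse inequality gives
$$
\|\operatorname{div}e'\|_1\le\sqrt{2p}\,h\|\operatorname{div}e'\|\lesssim\sqrt p\,\|e'\|\lesssim2^{-n/2}p.
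$$
Fix $n$, independently of $h$, so that the left-hand side is at most $p$. Then $\sum_k\|\operatorname{div}w_k\|_1\ge p$.

By (4.7), each nonzero $\operatorname{div}w_k$ is supported in one cell of the central square. The flux of $w_k$ through any circle of radius $\rho\in(h,1/4)$ about the center of this cell has modulus $\|\operatorname{div}w_k\|_1$. The Cauchy–Schwarz inequality on these circles gives
$$
\|w_k\|^2\ge\|\operatorname{div}w_k\|_1^2\int_h^{1/4}\frac{d\rho}{2\pi\rho}\gtrsim\|\operatorname{div}w_k\|_1^2\log N.
$$
Together with (3.2), this yields
$$
p^2\le m\sum_{k=1}^m\|\operatorname{div}w_k\|_1^2\lesssim\frac{mp}{\log N}.
$$
Therefore $n\mathcal H_r=m\gtrsim p\log N\gtrsim N\log N$. ∎

## 5. Computational aspects

### 5.1. Cost of a sweep

The source fields have large supports, so evaluating $F$ along them is expensive. We avoid this by using a quadratic model of $F$ during each sweep.

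**Algorithm 5.1** (one Source + Curl sweep from $v$).

1. Define $\Phi_v$ by replacing $F(x)$ in $\Phi(x)$ with $F(v)+(F'(v),x-v)+\frac L2\|x-v\|^2$.
2. Starting at $v$, apply $M$ independent, uniformly random Source + Curl corrections for $\Phi_v$. Return the result $v^+$.

Random updates of long flows, supported by a data structure with logarithmic cost, were used for Laplacian systems in [8]. Here the grid hierarchy supplies the data structure.

**Theorem 5.2.** *For all $r>1$, $\epsilon>0$, $\sigma$, and $v$, Algorithm 5.1 satisfies*
$$
\mathbb E\,\mathcal E(v^+)\le(1-c/G_h)\,\mathcal E(v),
$$
*with $c>0$ depending only on $d$, $\mu$, and $L$. Under the additional hypotheses of Theorem 4.3, $G_h$ can be replaced by $1$, with $c$ depending also on $r$. A sweep requires one evaluation of $F'$, $O(N)$ scalar convex minimizations, and $O(N\log N)$ further arithmetic operations.*

*Proof.* We have $\Phi_v\ge\Phi$ and $\Phi_v(v)=\Phi(v)$. Testing $\Phi_v$ at $v+(\mu/L)(\bar u-v)$ gives
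$$
\min\Phi_v\le\Phi(v)-(\mu/L)\mathcal E(v).
$$
The proof of Theorem 4.3 applies to $\Phi_v$. The same $\alpha$ is valid, because the minimizer of $\Phi_v$ and all iterates lie in $\{\Phi\le\Phi(v)\}$. With $t$ as in that proof, the $M$ corrections remove in expectation at least the fraction $1-\exp(-t)$ of $\Phi(v)-\min\Phi_v$. This proves the rate.

By (4.4), each generating field has the form $b=\sum_\ell b_\ell$, where $b_\ell\in X_\ell$ is supported in a ball of radius $Ch_\ell$ about a common point. Let $\Omega_\ell$ be the union of the $O(1)$ cells of level $\ell$ that meet this ball. Then $\Omega_{\ell+1}\subset\Omega_\ell$.

Store the accumulated correction as $w=\sum_\ell w_\ell$ with $w_\ell\in X_\ell$. On each cell of level $\ell$, also store the moments of $\sum_{n>\ell}w_n$ against the $2d$ local Raviart–Thomas polynomials. Then
$$
(w,b)=\sum_\ell\Big(\sum_{n\le\ell}w_n,b_\ell\Big)+\sum_\ell\Big(\sum_{n>\ell}w_n,b_\ell\Big).
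$$
The first sum is computed by one pass from coarse to fine through the $\Omega_\ell$, and the second from the stored moments. After a multiple of $b$ is added, one pass from fine to coarse updates the moments. Each pass costs $O(J)$, and $\|b\|^2$ is computed in the same way.

Restricting $F'(v)$ to all levels costs $O(N)$ once per sweep, after which $(F'(v),b)$ costs $O(J)$. Finally, a correction changes the divergence in at most one cell. Its step length therefore minimizes a scalar quadratic plus at most one power term. ∎

### 5.2. Darcy–Forchheimer model

The energy of this model [10, 14] is
$$
F(v)=\int_\Omega\Big(\frac12v\cdot\mathbf Av+\frac\beta3|v|^3-f\cdot v\Big)\,dx,
$$
where $\beta\ge0$ and the symmetric matrix $\mathbf A(x)$ has eigenvalues in $[a_0,a_1]\subset(0,\infty)$.

Choose $\Theta>\|u\|_{L^\infty}$, and replace $t^3/3$ by the primitive of $t\min\{t,\Theta\}$ that vanishes at zero. The modified energy satisfies (2.1) with $\mu=a_0$ and $L=a_1+2\beta\Theta$. It agrees with $F$ near $u$, so the discrete velocity and pressure are unchanged. Theorem 5.2 applies to its subproblems, with constants that depend on the mesh only through the velocity bound $\Theta$.

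The negative results of Corollary 4.1 hold for the unmodified energy as well, since all iterates in their proofs can be kept arbitrarily close to $u$.

## 6. Conclusion

For the $L^r$ augmented Lagrangian method with $r\ne2$, robustness of subspace correction is equivalent to (3.1). For divergence constraints this excludes the standard multigrid decompositions. With a pressure boundary condition, multilevel source fields restore robustness and attain the optimal number of corrections.

The negative results are worst-case statements about corrections that decrease the fine-level energy. They do not contradict the iteration counts in [10], which concern particular data and the full approximation scheme. That scheme need not decrease the fine-level energy and is not analyzed here.

Two questions remain open. Our mesh-independent solver uses a random order, and we do not know whether a fixed order can achieve the same rate. The construction also uses tensor product grids, and an extension to unstructured meshes would need a local replacement for the identities (4.1).

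## References

[1] D. N. Arnold, R. S. Falk, and R. Winther, *Multigrid in H(div) and H(curl)*, Numer. Math., 85 (2000), pp. 197–217.

[2] J. W. Barrett and W. B. Liu, *Finite element approximation of the p-Laplacian*, Math. Comp., 61 (1993), pp. 523–537.

[3] S. S. Bhattacharjee, *Parameter-robust subspace correction with multiple semidefinite penalties*, arXiv:2608.30265, 2026.

[4] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629, 2021.

[5] L. Diening and C. Kreuzer, *Linear convergence of an adaptive finite element method for the p-Laplacian equation*, SIAM J. Numer. Anal., 46 (2008), pp. 614–638.

[6] R. Hiptmair, *Multigrid method for H(div) in three dimensions*, Electron. Trans. Numer. Anal., 6 (1997), pp. 133–152.

[7] B. Jiang, J. Park, and J. Xu, *Randomized subspace correction methods for convex optimization*, arXiv:2507.01415, 2025.

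[8] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu, *A simple, combinatorial algorithm for solving SDD systems in nearly-linear time*, in Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 911–920.

[9] Y.-J. Lee and J. Park, *Parallel subspace correction methods for semicoercive and nearly semicoercive convex optimization with applications to nonlinear PDEs*, arXiv:2412.17318, 2024.

[10] Y.-J. Lee and J. Park, *High-order augmented Lagrangian methods and robust multilevel inner solvers*, arXiv:2601.11826, 2026.

[11] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci., 17 (2007), pp. 1937–1963.

[12] T. Lyons, *A simple criterion for transience of a reversible Markov chain*, Ann. Probab., 11 (1983), pp. 393–402.

[13] K. A. Oikonomidis, A. Bodard, E. Laude, and P. Patrinos, *Global convergence analysis of the power proximal point and augmented Lagrangian method*, arXiv:2312.12205, 2023.

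[14] J. Park and S. M. Hassanizadeh, *Parallel multilevel methods for solving the Darcy–Forchheimer model based on a nearly semicoercive formulation*, arXiv:2507.03192, 2025.

[15] P. Richtárik and M. Takáč, *Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function*, Math. Program., 144 (2014), pp. 1–38.

[16] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, pp. 104–127.

[17] J. Schöberl, *Multigrid methods for a parameter dependent problem in primal variables*, Numer. Math., 84 (1999), pp. 97–119.

[18] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.
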